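# A DOUBLE KERNEL METHOD FOR STRONGLY MIXING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_{nh}$ be the kernel estimate, with smoothing factor $h$, of the marginal density $f$ of a stationary sequence in $R^d$ with strong mixing coefficients $\alpha(m)$. We select a smoothing factor $H$ from $L_1$ distances between kernel estimates, with no knowledge of $f$ or $\alpha$. If the kernel $K$ is smooth and of order $s$, and $\alpha(m)=O(m^{-a})$ for some $a>s/(s+d)$, then for every density

$$\limsup_{n\to\infty}\frac{\mathbf E\int|f_{nH}-f|}{\mathbf E\inf_h\int|f_{nh}-f|}\le 13\Big(\int|K|\Big)^3 .$$

The exponent $s/(s+d)$ is sharp: below it, no density estimate of any kind keeps this ratio bounded for every process. For the normal kernel on the line, the critical exponent is $2/3$. For every $a\in(0,1)$, the same rule satisfies an oracle inequality with remainder $n^{-a/(1+a)+o(1)}$.

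**Keywords and phrases.** Density estimation. Kernel estimate. Strong mixing. Oracle inequality. Relative stability. Negative type.

**Mathematics Subject Classifications:** 62G07, 62G20, 60G10.

**TABLE OF CONTENTS**

1. Introduction
2. Consistency
3. C-optimality
4. Properties of the optimal smoothing factor
5. References

## Section 1: INTRODUCTION

Let $(X_i)_{i\in Z}$ be a strictly stationary sequence in $R^d$ with marginal density $f$. A kernel is an integrable function $K$ with $\int K=1$. Write $\|\cdot\|$ for the $L_1$ norm, and put $\kappa=\|K\|$, $K_h(x)=h^{-d}K(x/h)$, and

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_{nh}=\|f_{nh}-f\| .$$

Following Devroye (1989), we call a data-based smoothing factor $H$ *C-optimal* on a class of processes if one constant bounds $\limsup \mathbf EJ_{nH}/\inf_h\mathbf EJ_{nh}$ for all members of the class. We ask how much independence C-optimality requires when nothing is assumed about $f$. Dependence is measured by the coefficients of Rosenblatt (1956),

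$$\alpha(m)=\sup\{|\mathbf P(E\cap F)-\mathbf P(E)\mathbf P(F)|:\ E\in\sigma(X_i,i\le0),\ F\in\sigma(X_i,i\ge m)\}.$$

The sequence is strongly mixing if $\alpha(m)\to0$.

For independent data, Devroye (1989) chose $H$ by minimizing the $L_1$ distance between estimates with two different kernels. He proved consistency for all densities and C-optimality for smooth densities with small tails. Devroye and Lugosi (1996) obtained the constant 3 for all densities by testing the candidates on held-out observations. Goldenshluger and Lepski (2011) proved $L_p$ oracle inequalities by comparing once and twice smoothed estimates. Both methods rely on independence, either to validate the held-out sample or to calibrate a bound on the random error.

For mixing data, $L_1$ consistency with deterministic $h$ was studied by Tran (1989). Data-based selection has been treated by Hart and Vieu (1990), Lerasle (2011), Asin and Johannes (2016), and Ammous, Dedecker and Duval (2023), among others. These selection results concern squared error. They restrict the density, and they require mixing fast enough to essentially preserve the rates of the independent case.

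When $\sum\alpha(m)=\infty$, even the order of the random error is unknown. For example, the sequence may repeat each value for a random time of infinite variance. We therefore read the size of the random error off the data. Let $n'=\lfloor n/2\rfloor$, and let $f'_{nh}$ and $f''_{nh}$ be the kernel estimates based on $X_1,\dots,X_{n'}$ and on $X_{n'+1},\dots,X_{2n'}$. With $I_n=[n^{-2},n]$, define

$$D_{nh}=\tfrac12\|f'_{nh}-f''_{nh}\|,\qquad 
\Lambda(h)=5\kappa^3D_{nh}+\sup_{t\in I_n}\big(\|K_h*f_{nt}-f_{nt}\|-5\kappa^3D_{nt}\big)_+ .$$

**The smoothing factor $H$ is the smallest minimizer of the continuous function $\Lambda$ on $I_n$.** At $t=h$, the norm inside the supremum is the double kernel criterion for the pair $(K,K*K)$, which Devroye proposed for further study. The supremum over $t$ is the device of Goldenshluger and Lepski. Their majorant is replaced here by a half-sample distance, in the spirit of the resampling penalties of Lerasle (2011).

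We prove three things.

A. The rule is consistent for every strongly mixing sequence with a density (Theorem C1).

B. For a smooth kernel of order $s$, it is C-optimal for all densities as soon as $\alpha(m)=O(m^{-a})$ with $a>s/(s+d)$ (Theorem O2). The benchmark is the best smoothing factor for the actual dependent process. Joint densities need not exist.

C. If $\alpha(m)$ may exceed $m^{-s/(s+d)}$ by an unbounded factor, no estimate can compete with that benchmark (Theorem O3).

The main obstacle is that strong mixing, unlike absolute regularity, does not allow function-valued blocks to be coupled with independent ones (Dehling, 1983). Devroye's approach suits this setting because it uses nothing but $L_1$ norms of linear statistics. Such a norm is a squared distance in a Hilbert space, where strong mixing does control covariances. We use this to compare the Laplace transform of an $L_1$ error with its counterpart for independent blocks. The comparison gives relative stability, uniformly in $h$.

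Some things are not achieved. Our constant is 13 for nonnegative kernels, whereas 3 is available for independent data. The boundary case $\alpha(m)=O(m^{-s/(s+d)})$ is left open. For kernels such as Epanechnikov's, we compete only with the best smoothing factor on a grid.

## Section 2: CONSISTENCY

**The purpose.** This section develops the tools used throughout the paper and applies them to the following result.

**THEOREM C1.** *For every kernel and every stationary strongly mixing sequence with a marginal density, $\mathbf EJ_{nH}\to0$.*

Strong mixing cannot be weakened to ergodicity here, for any estimate (Adams and Nobel, 1998).

The bias and the variation are denoted by

$$B(h)=\|K_h*f-f\|,\qquad V_{nh}=\|f_{nh}-K_h*f\| .$$

Jensen's inequality gives $B(h)\le\mathbf EJ_{nh}$, and hence $\mathbf EV_{nh}\le2\mathbf EJ_{nh}$. Put $\tau_n=\min_{g\ge1}(g/n+\alpha(g))$, which tends to zero under strong mixing. The letters $C$ and $c$ denote positive constants that may change from line to line.

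**The decoupling device.** We use the following inequality of Dehling and Philipp (1982). Let $\xi$ and $\zeta$ be bounded random elements of a separable real Hilbert space, where $\xi$ is a function of $(X_i)_{i\le j}$ and $\zeta$ is a function of $(X_i)_{i\ge j+g}$. Then

$$|\mathbf E\langle\xi,\zeta\rangle-\langle\mathbf E\xi,\mathbf E\zeta\rangle|\le10\,\alpha(g)\,\sup|\xi|\,\sup|\zeta| .\tag{1}$$

For real variables this holds with the constant 4, and (1) also follows from that case by Grothendieck's inequality.

Call random elements $U_1,\dots,U_k$ of $L_1$ a *$(b,g)$-block sequence* if $\|U_i\|\le b$ and the $U_i$ are functions of the observations in successive time intervals at mutual distance at least $g$. We write $U_1^*,\dots,U_k^*$ for independent elements with the same marginal laws. Define $\varphi_\lambda(x)=\lambda(1-e^{-x/\lambda})$ for $0<\lambda<\infty$, and $\varphi_\infty(x)=x$.

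**LEMMA C1.** *For every $(b,g)$-block sequence, every $w\in L_1$ and every $\lambda\in(0,\infty]$,*

$$\Big|\mathbf E\varphi_\lambda\big(\|w+\textstyle\sum U_i\|\big)-\mathbf E\varphi_\lambda\big(\|w+\sum U_i^*\|\big)\Big|\le\delta\overset{\rm def}=10\,\alpha(g)\,kb\,\lceil\log_2k\rceil .$$

**PROOF.** There is a continuous map $\Psi_\lambda$ of $L_1$ into a separable Hilbert space with

$$|\Psi_\lambda(u)-\Psi_\lambda(v)|^2=\varphi_\lambda(\|u-v\|)$$

(Schoenberg, 1938). Indeed, take $\Psi_\infty(u)(x,y)=1_{y<u(x)}-1_{y<0}$ in $L_2(R^{d+1})$. For finite $\lambda$, the function $e^{-\|u-v\|/\lambda}$ is then a Gaussian kernel on a Hilbert space. It is positive definite, so it equals $\langle\Phi(u),\Phi(v)\rangle$ for some map $\Phi$, and we take $\Psi_\lambda=\sqrt{\lambda/2}\,\Phi$.

Set $F(u)=\Psi_\lambda(w+u)-\Psi_\lambda(w)$ and $G(v)=\Psi_\lambda(-v)-\Psi_\lambda(0)$. Then $|F(u)|^2\le\|u\|$ and $|G(v)|^2\le\|v\|$. The quantity

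$$\varphi_\lambda(\|w+u+v\|)=|\Psi_\lambda(w+u)-\Psi_\lambda(-v)|^2$$

is the sum of a function of $u$, a function of $v$, and $-2\langle F(u),G(v)\rangle$.

We argue by induction on $k$, the case $k=1$ being trivial. Split the blocks into the first $k_1=\lceil k/2\rceil$ and the last $k_2=k-k_1$. By (1), making the two partial sums independent changes the expectation by at most $20\alpha(g)b\sqrt{k_1k_2}\le10\alpha(g)kb$. Now apply the induction hypothesis to each group in turn, conditioning on the other group and absorbing it into $w$. This costs at most $10\alpha(g)kb(\lceil\log_2k\rceil-1)$. □

We record a special case. Let $z:R^d\to L_1$ be measurable with $\|z(x)\|\le1$. Let $U$ and $W$ be the sums of $z(X_i)$ over two adjacent subintervals of $\{1,\dots,n\}$, and let $W^*$ be a copy of $W$ independent of $U$. Discarding the first $g$ terms of $W$ and $W^*$ and optimizing over $g$ gives

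$$\big|\,\mathbf E\|U\pm W\|-\mathbf E\|U\pm W^*\|\,\big|\le20\,n\tau_n .\tag{2}$$

**LEMMA C2.** *For all $h$, with $C$ depending only on $\kappa$,*

$$\mathbf EV_{nh}\le2\mathbf ED_{nh}+C\tau_n,\qquad \mathbf ED_{nh}\le\mathbf EJ_{nh}+C\tau_n .$$

**PROOF.** At a cost of $C\tau_n$ we may replace $f_{nh}$ by $(f'_{nh}+f''_{nh})/2$ and, by (2), take the two halves independent. Jensen's inequality then gives

$$\mathbf EV_{nh}\le\mathbf E\|f'_{nh}-K_h*f\|\le2\mathbf ED_{nh}.$$

Next, $U=f'_{nh}-f$ and $W=f''_{nh}-f$ are i.i.d. Writing $\mathbf{Var}\,\xi=\mathbf E|\xi-\mathbf E\xi|^2$, we obtain the classical inequality

$$\mathbf E\|U+W\|=\mathbf E|\Psi_\infty(U)-\Psi_\infty(-W)|^2\ge\mathbf{Var}\,\Psi_\infty(U)+\mathbf{Var}\,\Psi_\infty(-W)=\mathbf E\|U-W\| .$$

This is the second claim. □

The next lemma transfers concentration from independent blocks to mixing blocks. Its error term is $\delta$ rather than $\sqrt\delta$, and this is what leads to the sharp exponent.

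**LEMMA C3.** *Let $U_1,\dots,U_k$ be a $(b,g)$-block sequence with $\mathbf EU_i=0$, and let $w\in L_1$. Put*

$$T=\|w+\textstyle\sum U_i\|,\qquad\mu=\mathbf E\|w+\sum U_i^*\|,\qquad\sigma^2=\sup_{|\psi|\le1}\sum_i\mathbf E\big(\int\psi U_i\big)^2 .$$

*There is an absolute constant $C$ such that, for $0<\epsilon\le1$,*

$$\mathbf E\big(|T-\mu|-\epsilon\mu\big)_+\le C(\sigma+b+\delta)/\epsilon .$$

**PROOF.** Let $T^*=\|w+\sum U_i^*\|$. We first bound its variance by a standard argument (Boucheron, Lugosi and Massart, 2013, Chapter 11). Replacing $U_i^*$ by an independent copy $U_i^{**}$ lowers $T^*$ by at most $\int\psi\,(U_i^*-U_i^{**})$, where $\psi={\rm sign}(w+\sum U_j^*)$. The Efron–Stein inequality, followed by symmetrization and contraction, gives

$$\mathbf{Var}\,T^*\le\sigma^2+\mathbf E\sup_{|\psi|\le1}\sum_i\Big(\int\psi U_i^*\Big)^2\le2\sigma^2+8b\,\mathbf E\|\textstyle\sum U_i^*\|\le2\sigma^2+16b\mu .$$

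The last step uses $\|w\|\le\mu$.

If $\mu\le\sigma$, Lemma C1 gives $\mathbf E|T-\mu|\le2\sigma+\delta$, and we are done. Suppose $\mu>\sigma$. For $y\ge-1$, the function $G(y)=e^{-y}-1+y$ satisfies

$$\min(y^2,|y|)/e\le G(y)\le y^2 ,$$

so $(|y|-\epsilon)_+\le eG(y)/\epsilon$. Moreover,

$$\mu\,G(x/\mu-1)=\varphi_\infty(x)-e\varphi_\mu(x)+(e-2)\mu .$$

Two applications of Lemma C1 now yield

$$\mu\,\mathbf EG(T/\mu-1)\le\mathbf{Var}\,T^*/\mu+4\delta\le2\sigma+16b+4\delta .\qquad\square$$

**Behavior of the criterion.** The performance of $H$ is governed by the random variable

$$W_n=\sup_{t\in I_n}\big(V_{nt}-\tfrac52\kappa^2D_{nt}\big)_+ .$$

**LEMMA C4.** *For every $h\in I_n$,* $\ \mathbf EJ_{nH}\le13\kappa^3\,\mathbf EJ_{nh}+4\kappa\,\mathbf EW_n+C\tau_n$.

**PROOF.** As in Goldenshluger and Lepski (2011), we use the identity $K_h*f_{nH}=K_H*f_{nh}$. It gives

$$\|f_{nH}-f_{nh}\|\le\|K_h*f_{nH}-f_{nH}\|+\|K_H*f_{nh}-f_{nh}\|\le\Lambda(h)+\Lambda(H)\le2\Lambda(h).$$

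Since $\kappa\ge1$, we have for $t\in I_n$

$$\|K_h*f_{nt}-f_{nt}\|\le\kappa B(h)+2\kappa V_{nt}\le\kappa B(h)+5\kappa^3D_{nt}+2\kappa W_n .$$

Hence $J_{nH}\le J_{nh}+2\kappa B(h)+10\kappa^3D_{nh}+4\kappa W_n$. Take expectations and apply Lemma C2. □

**Proof of Theorem C1.** For fixed $h$, the mean ergodic theorem for $L_1$-valued variables gives $\mathbf EJ_{nh}\to B(h)$. Also $B(h)\to0$ as $h\to0$. Thus

$$R_n\overset{\rm def}=\inf_{h\in I_n}\mathbf EJ_{nh}\to0,\tag{3}$$

and it remains to show that $\mathbf EW_n\to0$.

We first claim that

$$\sup_h\big(\mathbf E|V_{nh}-\mathbf EV_{nh}|+\mathbf E|D_{nh}-\mathbf ED_{nh}|\big)\to0.\tag{4}$$

Fix $k$, cut each half of the sample into $k$ nearly equal blocks, and discard the last $\lceil\sqrt n\,\rceil$ terms of each block. This changes $V_{nh}$ and $D_{nh}$ by $o(1)$. Lemma C3 applies with $b\le C/k$, $\sigma\le C/\sqrt k$, $\mu\le2\kappa$ and $\delta=o(1)$. The upper limit in (4) is therefore at most $C\epsilon+C/(\epsilon\sqrt k)$. Let $k\to\infty$ and then $\epsilon\to0$.

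Next we reduce the supremum in $W_n$ to a bounded number of smoothing factors. Fix $\epsilon>0$, and choose $L>1$ with $\|K*K_u-K\|\le\epsilon$ for $u\le1/L$. For a signed measure $\nu$ of total variation at most 2,

$$\|K_h*\nu\|\le\kappa\|K_t*\nu\|+2\epsilon\qquad(t\le h/L).\tag{5}$$

Cover $I_n$ by finitely many intervals $[L^j,L^{j+1}]$, and group the indices $j$ by the value of $\lfloor\mathbf EV_{n,L^j}/\epsilon\rfloor$. There are at most $1+2\kappa/\epsilon$ groups. Let $j_-$ and $j_+$ be the smallest and largest members of the group of $j$, and put $t_\pm=L^{j_\pm}$.

If $j_-<j\le j_+-2$ and $t\in[L^j,L^{j+1}]$, two applications of (5) give

$$V_{nt}-2\kappa^2D_{nt}\le\kappa(V_{nt_-}-2D_{nt_+})+C\epsilon .$$

By the grouping and Lemma C2, $\mathbf E(V_{nt_-}-2D_{nt_+})\le\epsilon+C\tau_n$.

At most three indices per group remain. In each of their intervals, choose a bounded number of points so that every $t$ in the interval has $\|K_t-K_{t'}\|\le\epsilon$ for some chosen $t'$. Then

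$$V_{nt}-2\kappa^2D_{nt}\le V_{nt'}-2D_{nt'}+C\epsilon,\qquad \mathbf E(V_{nt'}-2D_{nt'})\le C\tau_n .$$

The points $t_\pm$ and $t'$ are deterministic, and their number is bounded independently of $n$. By (4), $\limsup\mathbf EW_n\le C\epsilon$, where $C$ depends only on $\kappa$. □

## Section 3: C-OPTIMALITY

**The main result.** A kernel is *scale-smooth* if $u\mapsto K_{e^u}$ is an infinitely differentiable map of $R$ into $L_1$. All Schwartz kernels are scale-smooth, including the normal kernel and its higher-order versions. So is the two-sided exponential kernel.

A kernel is of *class $s$* if $\int|x|^s|K|<\infty$, its moments of orders $1,\dots,s-1$ vanish, and some moment of order $s$ does not.

**THEOREM O1.** *Let $K$ be scale-smooth, and let $\alpha(m)\le Am^{-a}$ for all $m\ge1$, where $0<a<1$. For every $\eta>0$ there is a constant $C=C(K,A,a,\eta)$ such that, for every marginal density and all $n\ge2$,*

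$$\mathbf EJ_{nH}\le13\kappa^3\inf_{h\in I_n}\mathbf EJ_{nh}+Cn^{-a/(1+a)+\eta}.$$

**THEOREM O2.** *Let $K$ be a scale-smooth class $s$ kernel. If $\alpha(m)=O(m^{-a})$ for some $a>s/(s+d)$, then for every marginal density*

$$\limsup_{n\to\infty}\frac{\mathbf EJ_{nH}}{\inf_{h>0}\mathbf EJ_{nh}}\le13\kappa^3 .$$

**THEOREM O3.** *Let $K$ be a class $s$ kernel with $\int(1+|x|)^{d+1}K^2<\infty$. Let $\gamma(m)\in(0,1]$ be nonincreasing, with $\limsup m^{s/(s+d)}\gamma(m)=\infty$. For every sequence of density estimates $\tilde f_n$, there is a stationary sequence with $\alpha(m)\le\gamma(m)$ for all $m$, and with a continuous, compactly supported marginal density $f$, such that along a subsequence*

$$\frac{\mathbf E\|\tilde f_n-f\|}{\inf_{h>0}\mathbf EJ_{nh}}\to\infty .$$

*If $\gamma(m)=m^{-a}$ with $0<a<s/(s+d)$, we can also arrange that $\mathbf E\|\tilde f_n-f\|\ge n^{-a/(1+a)}/\log n$ along the same subsequence.*

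Thus, below the threshold, the exponent $a/(1+a)$ in Theorem O1 cannot be improved by any estimate, whatever the leading constant.

**Relative stability of the estimate.** In Lemmas O1 to O4 we assume $\alpha(m)\le Am^{-a}$ with $0<a<1$. In particular, $\tau_n\le Cn^{-a/(1+a)}$.

Discarding the gaps between blocks, as in the proof of (4), is now too costly. We must show that the gaps contribute little *relative to the blocks*, although there may be cancellation within blocks.

Let $Z_i=z(X_i)$ be $L_1$-valued, with $\mathbf EZ_i=0$ and $\|Z_i\|\le1$. Let $v_k(l)$ be the expected norm of the sum of $k$ independent copies of $Z_1+\dots+Z_l$. As a function of $k$, it is nondecreasing and subadditive.

For i.i.d. centered real variables $Y_i$, symmetrization and Khintchine's inequality give $\mathbf E|Y_1+\dots+Y_L|\ge\sqrt{L/8}\;\mathbf E|Y_1|$ (Devroye and Györfi, 1985, Chapter 5). Applying this pointwise and integrating, we obtain

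$$v_{kL}(l)\ge\sqrt{L/8}\;v_k(l).\tag{6}$$

**LEMMA O1.** *For $0<\theta<1/2$ there is a constant $C_0=C_0(A,a,\theta)\ge1$ with the following property. If $k,N\ge1$ and $l$ maximizes $v_k(j)/j^\theta$ over $1\le j\le N$, then*

$$l\ge N/C_0\qquad\text{or}\qquad v_k(l)\le C_0\,k\,l^{1-a}.$$

**PROOF.** Choose an integer $L$ with $\sqrt{L/8}\ge(2L)^\theta+2$, and put $\rho=L^{-1/\theta}$. We may assume $l\le N/(2L)$. If $\rho l<1$, then $v_k(l)\le kl\le\rho^{-a}kl^{1-a}$.

Otherwise let $g=\lfloor\rho l\rfloor\ge\rho l/2$. Cut a time interval of length $L(l+g)\le N$ into alternating blocks of lengths $l$ and $g$, and take $k$ independent copies of the process. By the maximality of $l$, the short blocks contribute an expected norm of at most

$$Lv_k(g)\le L\rho^\theta v_k(l)=v_k(l).$$

Apply Lemma C1 to the long blocks, one copy at a time. Their sum has expected norm at least $v_{kL}(l)-Ckl^{1-a}$. By maximality and (6),

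$$(2L)^\theta v_k(l)\ge v_k(L(l+g))\ge\big(\sqrt{L/8}-1\big)v_k(l)-Ckl^{1-a}.$$

The choice of $L$ gives $v_k(l)\le Ckl^{1-a}$. □

**LEMMA O2.** *Let $z:R^d\to L_1$ be measurable with $\|z(x)\|\le1/2$. For either choice of sign, put*

$$T=\Big\|\sum_{i=1}^{n'}z(X_i)\pm\sum_{i=n'+1}^{2n'}z(X_i)\Big\| .$$

*For every $\epsilon>0$ there is a constant $C=C(A,a,\epsilon)$ such that, for $n\ge2$,*

$$\mathbf E\big(|T-\mathbf ET|-\epsilon\,\mathbf ET\big)_+\le Cn^{1/(1+a)}\log n .$$

**PROOF.** We may assume that $n$ is large and $\epsilon\le1/6$. Write $T=\|w+\sum\pm Z_i\|$, where $w$ is deterministic and $Z_i=z(X_i)-\mathbf Ez(X_i)$. Put

$$N=\lceil n^{1/(1+a)}\rceil,\qquad k=\lfloor n'/(2N)\rfloor,\qquad\theta=\min(1/4,\,1-a).$$

Then $n'/(4N)\le k\le N^a$. Let $l$ be as in Lemma O1.

*Case 1: $v_k(l)\le C_0kl^{1-a}$.* Here

$$v_k(N)\le(N/l)^\theta v_k(l)\le C_0kN^{1-a}\le C_0N .$$

Each half of the sample consists of $2k$ blocks of length $N$ and fewer than $2N$ further terms. Apply Lemma C1 separately to the odd and the even blocks of each half. This gives $\mathbf E\|\sum\pm Z_i\|\le CN\log n$, and so $\mathbf E|T-\mathbf ET|\le CN\log n$.

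*Case 2: $N/C_0\le l\le N$.* Choose $\rho\in(0,1/2)$ with $5C_0(2\rho)^\theta\le\epsilon/4$, and let $g=\lceil\rho l\rceil\le2\rho l$. Cut each half into $k'=\lfloor n'/(l+g)\rfloor$ pairs of blocks, of lengths $l$ and $g$. Fewer than $4N$ terms are left over in all. Since $k\le k'\le4C_0k$,

$$v_{k'}(g)\le5C_0v_k(g)\le5C_0(2\rho)^\theta v_k(l)\le\epsilon\,v_{k'}(l)/4 .\tag{7}$$

We apply Lemma C3 twice: to the long blocks with the shift $w$, and to the short blocks with no shift. In both cases $b\le N$ and $\delta\le C\alpha(g)\,n\log n\le CN\log n$. The scalar covariance inequality gives

$$\sigma^2\le n\Big(1+8\sum_{1\le j<N}\alpha(j)\Big)\le CnN^{1-a}\le CN^2 .$$

Let $\mu$ and $\mu'$ be the two means for independent blocks. By Jensen's inequality, $\mu\ge\|w\|$ and $\mu\ge v_{k'}(l)-\|w\|$, so $\mu\ge v_{k'}(l)/2$. By (7), $\mu'\le2v_{k'}(g)\le\epsilon\mu$. Therefore

$$|T-\mu|\le3\epsilon\mu+\xi,\qquad\text{where }\xi\ge0\text{ and }\mathbf E\xi\le CN\log n .$$

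Taking expectations gives $|\mathbf ET-\mu|\le3\epsilon\mu+\mathbf E\xi$, and hence $\mu\le2\mathbf ET+2\mathbf E\xi$. It follows that

$$|T-\mathbf ET|\le12\epsilon\,\mathbf ET+\xi+3\mathbf E\xi .$$

Replace $\epsilon$ by $\epsilon/12$. □

Lemma O2 has no exponential tail, so a union bound over a fine grid of smoothing factors would destroy it. We use a much smaller grid, adapted to the law of the process. This grid appears only in the proof.

**LEMMA O3.** *Let $K$ be scale-smooth, and let $T_h$ be any one of $J_{nh}$, $V_{nh}$, $D_{nh}$. For all $\epsilon,\eta>0$ there is a constant $C=C(K,A,a,\epsilon,\eta)$ such that*

$$\mathbf E\sup_{h\in I_n}\big(|T_h-\mathbf ET_h|-\epsilon\,\mathbf ET_h\big)_+\le Cn^{-a/(1+a)+\eta}.$$

**PROOF.** Assume $\epsilon\le1/2$, and fix an integer $r>1/\eta$. Cut the range of $u=\log h$ into $O(n^{1/r}\log n)$ intervals of length at most $n^{-1/r}$, and consider one of them.

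Dilations are isometries of $L_1$, so each derivative of $u\mapsto K_{e^u}$ has constant norm. Replace $K_{e^u}$ by its Taylor polynomial of degree $r-1$, and drop $X_n$ if $n$ is odd. This gives

$$T_{e^u}=\|P(u)\|+O(1/n),$$

with a deterministic error bound. Here $P$ is a polynomial of degree less than $r$ whose coefficients are random elements of $L_1$. Each $\|P^{(j)}(u)\|$ is $O(1/n)$ times a variable of the form treated in Lemma O2.

The coefficients of $P$ span a space of dimension at most $r$, normed by $\mathbf E\|\cdot\|$. Take an Auerbach basis of this space, that is, a basis of unit vectors whose coordinate functionals have norm one. The coordinates of $P$ are deterministic real polynomials $\pi_i$, and

$$\max_i|\pi_i^{(j)}(u)|\le\mathbf E\|P^{(j)}(u)\|\le\sum_i|\pi_i^{(j)}(u)| .$$

Let $\mathcal Z$ be the set of real parts of the complex zeros of the $\pi_i$. It has at most $r^2$ points. If $u$ is at distance $\Delta>0$ from $\mathcal Z$, then factoring $\pi_i$ gives $|\pi_i^{(j)}(u)|\le(r/\Delta)^j|\pi_i(u)|$. Hence

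$$\mathbf E\|P^{(j)}(u)\|\le r\,(r/\Delta)^j\,\mathbf E\|P(u)\| .\tag{8}$$

Choose $\epsilon'>0$ with $r(e^{r\epsilon'}-1)\le\epsilon$. Bisect the interval repeatedly, and stop at a piece $Q$ when $|Q|\le1/n$ or $|Q|\le\epsilon'\,{\rm dist}(Q,\mathcal Z)$. Each generation contains a bounded number of unstopped pieces, so we end with $O(\log n)$ pieces.

Fix a piece $Q$ and a point $u_0\in Q$, and put $\mu_0=\mathbf E\|P(u_0)\|$. Then

$$\sum_{j\ge1}\frac{|Q|^j}{j!}\,\mathbf E\|P^{(j)}(u_0)\|\le\epsilon\mu_0+O(1/n).$$

This is immediate if $|Q|\le1/n$, and follows from (8) otherwise. Apply Lemma O2 to the $r$ variables $\|P^{(j)}(u_0)\|$, $0\le j<r$, and expand $P$ about $u_0$. Simultaneously for all $h$ with $\log h\in Q$, we obtain

$$|T_h-\mu_0|\le3\epsilon\mu_0+\xi_Q,\qquad|\mathbf ET_h-\mu_0|\le\epsilon\mu_0+O(1/n),$$

where $\xi_Q\ge0$ and $\mathbf E\xi_Q\le Cn^{-a/(1+a)}\log n$. Thus $|T_h-\mathbf ET_h|\le8\epsilon\,\mathbf ET_h+\xi_Q+O(1/n)$ for these $h$. Sum over all $O(n^{1/r}\log^2n)$ pieces, and replace $\epsilon$ by $\epsilon/8$. □

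**A lower bound for the expected error.** To absorb the remainder in Theorem O1, we must show that dependence cannot make the kernel estimate much better than it is for independent data.

We begin with a deterministic fact. There is a $\delta_0=\delta_0(f,K)>0$ such that, for every sample,

$$J_{jh}\ge3/4\qquad\text{whenever } jh^d\le\delta_0 .\tag{9}$$

To see this, choose $M$ with $\int_{|x|>M}|K|\le1/8$. Let $G$ be the union of the balls of radius $Mh$ about the $j$ observations. Its volume is at most $C\delta_0$, so $\int_Gf\le1/8$ when $\delta_0$ is small. On the complement of $G$, the integral of $f$ is at least $7/8$ and that of $|f_{jh}|$ is at most $1/8$.

For all $n$ large enough, we also have, for every sample,

$$J_{nh}\ge1/2\qquad\text{for all }h\notin I_n .\tag{10}$$

For $h<n^{-2}$ this follows from (9). For $h>n$, fix a ball on which $f$ has mass at least $3/4$. The integral of $|f_{nh}|$ over this ball tends to zero as $h\to\infty$, uniformly over samples.

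**LEMMA O4.** *Let $K$ be of class $s$, let $s/(s+d)<a<1$, and put $\beta=s/(2s+d)$. For every density and every $\eta>0$,*

$$\inf_{h>0}\mathbf EJ_{nh}\ge n^{-\beta-\eta}\qquad\text{for all $n$ large enough.}$$

**PROOF.** The condition $a>s/(s+d)$ is equivalent to $\beta<a/(1+a)$.

Near the origin, the Fourier transform of $K$ satisfies $\hat K(y)-1=\Pi(y)+o(|y|^s)$, where $\Pi$ is a nonzero homogeneous polynomial of degree $s$. So there is a small $y_0$ such that $|\hat f(uy_0)|\ge1/2$ and $|\hat K(uy_0)-1|\ge cu^s$ for $0<u\le1$. Evaluating the transform of $K_h*f-f$ at $y_0/\max(1,h)$ gives $B(h)\ge c\min(1,h^s)$. This settles the range $h\ge n^{-1/(2s+d)}$.

Now let $h<n^{-1/(2s+d)}$, and put

$$Z_i=\frac{K_h(\cdot-X_i)-K_h*f}{2\kappa},\qquad j=\lfloor\delta_0n^{1-2\beta}\rfloor .$$

Then $jh^d\le\delta_0$, and $B(h)\le1/4$ for large $n$. By (9), $v_1(j)\ge j/(4\kappa)$. Apply Lemma O1 with $k=1$ and $N=n$. The maximizer $l$ satisfies

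$$v_1(l)\ge j^{1-\theta}l^\theta/(4\kappa).$$

The second alternative of that lemma would give $j^{1-\theta}\le C\max(1,n^{1-a-\theta})$. This is false for $\theta$ close to $1/2$ and $n$ large, because $1/2-\beta>\max(0,1/2-a)$. Hence $l\ge n/C_0$. By (2) and Jensen's inequality,

$$v_1(n)\ge v_1(l)-20n\tau_n\ge cn^{1-2\beta(1-\theta)}-Cn^{1-a/(1+a)} .$$

The constants do not depend on $h$. Since $\mathbf EJ_{nh}\ge\mathbf EV_{nh}/2=\kappa v_1(n)/n$, the result follows by taking $\theta$ close enough to $1/2$. □

**Proof of Theorems O1 and O2.** Apply Lemma O3 with $\epsilon=1/9$ to $V_{nt}$ and to $D_{nt}$, and call the two suprema $\xi$ and $\xi'$. By Lemma C2, for all $t\in I_n$,

$$V_{nt}\le\tfrac{10}9\mathbf EV_{nt}+\xi\le\tfrac{20}9\mathbf ED_{nt}+C\tau_n+\xi\le\tfrac52(D_{nt}+\xi')+C\tau_n+\xi .$$

Hence $\mathbf EW_n\le Cn^{-a/(1+a)+\eta}$, and Lemma C4 proves Theorem O1.

For Theorem O2 we may lower $a$ so that $s/(s+d)<a<1$. By (3) and (10), $\inf_{h>0}\mathbf EJ_{nh}=R_n$ for large $n$. Choose $\eta>0$ with $\beta+2\eta<a/(1+a)$. Lemma O4 shows that the remainder in Theorem O1 is $o(R_n)$. □

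**Proof of Theorem O3.** The data will display a rapid oscillation. Under one hypothesis, the oscillation belongs to $f$. Under the other, it is cancelled in $f$ by rare, long episodes, which the sample may well have missed. A small $h$ preserves the oscillation and a large $h$ removes it, so the best kernel estimate does well in either case. Rapidly oscillating densities were used to exclude universal consistency by Nobel, Morvai and Kulkarni (1998).

*The process.* Integers $m_1<m_2<\cdots$ will be chosen below. Put

$$p_j=2^{-j^2-2}\gamma(m_j),\qquad n_j=\lceil m_j/p_j\rceil,\qquad\lambda_j=n_j^{1/(2s+d)} .$$

Then $\sum p_j\le1/4$ and $\sum_{i>j}p_i\le4^{-j}p_j$.

Let $\zeta_{jt}$, for $j\ge1$ and $t\in Z$, be independent Bernoulli variables with means $p_j/m_j$. Call level $j$ *active* at time $t$ if $\zeta_{ju}=1$ for some $u\in(t-m_j,t]$. Let $Y_t$ be the smallest active level, with $Y_t=0$ if there is none. The probability $q_j=\mathbf P\{Y_t=j\}$ depends only on the first $j$ levels, and $p_j/2\le q_j\le p_j$.

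Fix an even, infinitely differentiable density $f_0$ with compact support. Put $e_j(x)=f_0(x)\sin(\lambda_jx_1)$, where $x_1$ is the first coordinate of $x$. Then $\int e_j=0$, and $1/2\le\|e_j\|\le1$ if $m_j$ is large.

Let $\omega\in\{0,1\}^{\{1,2,\dots\}}$. Given the sequence $Y$, draw the $X_t$ independently, with densities

$$f_0+\tfrac12\sum_i\big(q_i-\omega_i1_{Y_t=i}\big)e_i .$$

These lie between $0$ and $2f_0$. The sequence $(X_t)$ is stationary, and its marginal density

$$f_\omega=f_0+\tfrac12\sum_i(1-\omega_i)q_ie_i$$

is continuous and compactly supported.

*The mixing rate.* Write $X_t$ as a function of $Y_t$ and an independent uniform variable. Recompute $(X_t)_{t\ge m}$ after setting every $\zeta_{ju}$ with $u\le0$ to zero. The new sequence is independent of $(X_t)_{t\le0}$. It differs from the original with probability at most $\sum_{j:m_j>m}p_j\le\gamma(m)/4$. Hence $\alpha(m)\le\gamma(m)$.

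*The error of an arbitrary estimate.* The event that level $j$ is inactive at all times $1,\dots,n_j$ has probability at least $(1-p_j/m_j)^{n_j+m_j}\ge e^{-2}$. Given this event, the law of $X_1,\dots,X_{n_j}$ does not depend on $\omega_j$. On the other hand, changing $\omega_j$ moves $f_\omega$ by $q_j\|e_j\|/2\ge p_j/8$.

Whatever the other coordinates of $\omega$, the triangle inequality therefore shows that at least one value of $\omega_j$ gives

$$\mathbf E\|\tilde f_{n_j}-f_\omega\|\ge p_j/120 .\tag{11}$$

If $\omega$ is drawn by fair coin tossing, (11) has probability at least $1/2$ for each $j$. By Fatou's lemma, some $\omega$ satisfies (11) for infinitely many $j$.

*The error of the best kernel estimate.* It remains to choose the $m_j$ so that $\inf_h\mathbf EJ_{n_jh}=o(p_j)$ for every $\omega$. Write $n=n_j$. Take $h=1/(j\lambda_j)$ if $\omega_j=0$, and $h=j/\lambda_j$ if $\omega_j=1$. We require $m_j$ to be so large that $h\le1/j$ in both cases.

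Let $\hat q_i$ be the fraction of times $t\in\{1,\dots,n\}$ with $Y_t=i$. Then

$$J_{nh}\le\|f_{nh}-\mathbf E(f_{nh}\mid Y)\|+\|K_h*f_0-f_0\|+\sum_iT_i ,$$

where

$$T_i=\begin{cases}q_i\,\|K_h*e_i-e_i\|&\text{if }\omega_i=0,\\ |\hat q_i-q_i|\,\|K_h*e_i\|&\text{if }\omega_i=1.\end{cases}$$

The conditional variance of $f_{nh}(x)$ is at most $2(nh^d)^{-1}((K^2)_h*f_0)(x)$. By the Cauchy–Schwarz inequality with the weight $(1+|x|)^{d+1}$, the first term has mean at most $C(nh^d)^{-1/2}$. By Taylor's formula, the second term is at most $Ch^s$.

For $i<j$, the indicators $1_{Y_t=i}$ are $m_i$-dependent and $e_i$ is smooth. So $\mathbf ET_i$ is at most $h^s+n^{-1/2}$ times a constant determined by the levels below $j$. With $\beta=s/(2s+d)$, the terms considered so far have total mean at most $C_jn_j^{-\beta}$, where $C_j$ does not depend on $m_j$, on later levels, or on $\omega$. Now

$$p_jn_j^\beta\ge\big(p_j\,m_j^{s/(s+d)}\big)^{1-\beta}.$$

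By the hypothesis on $\gamma$, there are arbitrarily large values of $m_j$ for which the right-hand side exceeds $jC_j$. Choose such a value. These terms then contribute at most $p_j/j$.

For $i>j$ we have $\mathbf ET_i\le2\kappa p_i$, and these terms sum to $o(p_j)$.

For $i=j$, put $\chi(v)=\int K(y)e^{-\mathrm ivy_1}dy$. The functions $K_h*(f_0e^{\mathrm i\lambda_jx_1})$ and $\chi(\lambda_jh)f_0e^{\mathrm i\lambda_jx_1}$ differ in norm by at most

$$\int|K(y)|\,\|f_0(\cdot-hy)-f_0\|\,dy\le Ch .$$

Taking imaginary parts, we obtain

$$\mathbf ET_j\le2p_j\big(|\chi(1/j)-1|+|\chi(j)|+C/j\big)=o(p_j),$$

by continuity and the Riemann–Lebesgue lemma. This proves the first assertion.

If $\gamma(m)=m^{-a}$, then $n_j\ge m_j^{1+a}$, so $p_j\ge2^{-j^2-2}n_j^{-a/(1+a)}$. The second assertion follows from (11) if we also require $\log m_j\ge120\cdot2^{j^2+2}$. □

**Remarks and further work.** Scale-smoothness was used only in Lemma O3. Suppose that $I_n$ is replaced, in the definition of $H$, by a fixed grid of $n^{o(1)}$ points. Summing Lemma O2 over the grid then replaces Lemma O3. Theorem O1 therefore holds for every kernel, and Theorem O2 for every class $s$ kernel, with the infimum taken over the grid. An example is the geometric grid in $I_n$ with ratio $1+1/\log n$.

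Theorem O1 is informative below the threshold as well. In its setting, suppose that $f$ has compact support, $B(h)=O(h^t)$ for some $t>0$, and $\int(1+|x|)^{d+1}K^2<\infty$. Apply Lemma C1 to the odd and the even blocks of length $m\le n$. Bound the second moment of each block by (1), in the $L_2$ space with weight $(1+|x|)^{d+1}$. For $h\le1$ this gives

$$\mathbf EV_{nh}\le C\sqrt{m^{1-a}/(nh^d)}+Cm^{-a}\log n+Cm/n .$$

Taking $m=\lceil(nh^d)^{1/(1+a)}\rceil$ and balancing against the bias, we find

$$\mathbf EJ_{nH}=O\big(n^{-at/((1+a)t+ad)}\log n\big).$$

This holds for every $a\in(0,1)$, and the rule knows neither $a$ nor $t$.

The coupling in the proof of Theorem O3 also bounds the coefficients of absolute regularity by $\gamma(m)$, and all finite-dimensional distributions of that process have bounded densities. Neither of these stronger assumptions would move the threshold. It remains open whether the constant 3 can be reached under strong mixing throughout the range $a>s/(s+d)$.

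## Section 4: PROPERTIES OF THE OPTIMAL SMOOTHING FACTOR

So far the benchmark has been the best deterministic smoothing factor. For independent data, Devroye (1989) showed that choosing $h$ with knowledge of both $f$ and the sample brings no asymptotic gain. This remains true above the threshold, and it turns Theorem O2 into the inequality stated in the abstract.

**THEOREM S1.** *Under the conditions of Theorem O2, for every marginal density,*

$$\mathbf E\sup_{h\in I_n}\Big|\frac{J_{nh}}{\mathbf EJ_{nh}}-1\Big|\to0\qquad\text{and}\qquad\frac{\mathbf E\inf_{h>0}J_{nh}}{\inf_{h>0}\mathbf EJ_{nh}}\to1 .$$

**PROOF.** Again we may take $a<1$. Fix $\epsilon\in(0,1)$, and let $\xi_n$ be the supremum in Lemma O3 for $T_h=J_{nh}$. Lemmas O3 and O4 give $\mathbf E\xi_n=o(R_n)$. The supremum in the theorem is at most $\epsilon+\xi_n/R_n$, which proves the first claim.

For $h\in I_n$ we have $J_{nh}\ge(1-\epsilon)R_n-\xi_n$. By (3) and (10), the same inequality holds for $h\notin I_n$ when $n$ is large. Therefore

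$$(1-\epsilon-o(1))R_n\le\mathbf E\inf_{h>0}J_{nh}\le\inf_{h>0}\mathbf EJ_{nh}\le R_n .$$

Let $\epsilon\to0$. □

## Section 5: REFERENCES

T. M. Adams and A. B. Nobel, "On density estimation from ergodic processes," *Annals of Probability*, vol. 26, pp. 794–804, 1998.

S. Ammous, J. Dedecker, and C. Duval, "Adaptive directional estimator of the density in $R^d$ for independent and mixing sequences," arXiv:2305.13572, 2023.

N. Asin and J. Johannes, "Adaptive non-parametric estimation in the presence of dependence," arXiv:1602.00531, 2016.

S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

H. Dehling, "A note on a theorem of Berkes and Philipp," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 62, pp. 39–42, 1983.

H. Dehling and W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables," *Annals of Probability*, vol. 10, pp. 689–701, 1982.

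L. Devroye, "The double kernel method in density estimation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 25, pp. 533–580, 1989.

L. Devroye and L. Györfi, *Nonparametric Density Estimation: The L1 View*, John Wiley, New York, 1985.

L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimates," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

A. Goldenshluger and O. Lepski, "Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality," *Annals of Statistics*, vol. 39, pp. 1608–1632, 2011.

J. D. Hart and P. Vieu, "Data-driven bandwidth choice for density estimation based on dependent data," *Annals of Statistics*, vol. 18, pp. 873–890, 1990.

M. Lerasle, "Optimal model selection for density estimation of stationary data under various mixing conditions," *Annals of Statistics*, vol. 39, pp. 1852–1877, 2011.

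A. B. Nobel, G. Morvai, and S. R. Kulkarni, "Density estimation from an individual numerical sequence," *IEEE Transactions on Information Theory*, vol. 44, pp. 537–541, 1998.

M. Rosenblatt, "A central limit theorem and a strong mixing condition," *Proceedings of the National Academy of Sciences*, vol. 42, pp. 43–47, 1956.

I. J. Schoenberg, "Metric spaces and positive definite functions," *Transactions of the American Mathematical Society*, vol. 44, pp. 522–536, 1938.

L. T. Tran, "The L1 convergence of kernel density estimates under dependence," *Canadian Journal of Statistics*, vol. 17, pp. 197–208, 1989.
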